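# Loss-Proportional Subsampling for Quantum Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a quantum algorithm that selects a hypothesis of excess risk $\epsilon$ from $M$ candidates using $\tilde O(M^{1/4}/\epsilon)$ calls to the circuit generating the examples and to its inverse. Quantum search needs $\tilde O(\sqrt M/\epsilon)$ calls. Our algorithm holds in superposition a subsample whose inclusion probabilities are affine in the loss. The better of this algorithm and classical sampling is optimal up to logarithmic factors. It follows that every VC class admits a polynomial quantum improvement over the classical agnostic rate.

## 1. Introduction

Training examples often come from a simulator or a stored table. A quantum computer that can run this source forwards and backwards estimates the risk of one hypothesis to accuracy $\epsilon$ with $O(1/\epsilon)$ queries. Salmon, Strelchuk and Gur (2023) obtained a nearly quadratic saving for noiseless PAC learning in this model. Whether the advantage extends to agnostic learning is Open Problem 9 in the survey of Chatterjee (2026).

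The basic agnostic task is to select a nearly best hypothesis out of $M$. How many queries should this take? Classical empirical risk minimization (ERM) uses $O(\log M/\epsilon^2)$. Quantum minimum finding over amplitude estimates uses $\tilde O(\sqrt M/\epsilon)$. To our knowledge these are the best previous bounds, and they give no quantum advantage once $M\ge\epsilon^{-2}$.

Since Grover search is optimal, the factor $\sqrt M$ may look unavoidable. However, one example reveals the loss of every hypothesis, and search makes no use of this. We show that the correct factor is $M^{1/4}$, so the advantage persists until $M\approx\epsilon^{-4}$.

The procedure has three steps. It draws a pilot committee of hypotheses. It subsamples according to loss relative to the pilot, subject to a minimum sampling probability. It then runs a quantum walk in which each replacement of a stored example tests about $\sqrt M$ hypotheses at once.

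### 1.1 Relation to Prior Work

The sampling rule resembles that of Mineiro and Karampatziakis (2013). They keep an example with probability proportional to the loss of a compressing hypothesis, and impose a floor to control the variance of the importance weights. We use a pilot, a rule linear in the loss, and a floor for variance control. Their importance weights remove the bias that subsampling introduces, whereas here that bias drives the search.

Arunachalam and de Wolf (2018) showed that copies of a quantum example give no asymptotic advantage in agnostic learning. Isogai, Yoshida and Murao (2026) extended this to forward-only access to the circuit. Zanger (2023) states a quantum sample size of order $\log M/\epsilon$. By Theorem 2 below, no such bound holds for the total number of queries in the present model.

Wang et al. (2021) and Buchholz, Kübler and Schölkopf (2023) treat risk minimization as a quantum bandit problem. There a query reveals one loss, and $\sqrt M/\epsilon$ is optimal up to logarithms. When a query reveals a whole example, all $M$ risks can be estimated at that cost (Cornelissen, Hamoudi and Jerbi, 2022). Our Lemma 1 borrows their use of random signs inside a phase.

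Markov chains that carry a subsample as an auxiliary variable appear in exact minibatch MCMC (Maclaurin and Adams, 2014; Zhang and De Sa, 2019). Our walk analysis is a path argument in the style of Szegedy (2004) and Belovs (2013). Sharing a query among many partial solutions recalls the $k$-distinctness algorithm of Belovs (2012). Our lower bound builds on the recording technique of Zhandry (2019), in the form given by Hamoudi and Magniez (2021).

### 1.2 Contributions

We determine the quantum query complexity of risk minimization over $M$ hypotheses, up to logarithmic factors:
$$\tilde\Theta\big(\min\{M^{1/4}/\epsilon,\ 1/\epsilon^2\}\big).$$
The lower bound also applies to improper learners.

For fixed VC dimension $d\ge3$, we show that the worst-case exponent of $1/\epsilon$ lies between $2-\frac4{d+2}$ and $2-\frac4{d+4}$. The upper bound holds for every $d$. Thus a polynomial advantage extends to agnostic learning, and the quadratic advantage does not.

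## 2. Derivation of the Sampling Strategy

Let $D$ be an unknown distribution on a finite set $\mathcal Z$. A *query* is a possibly controlled use of $U$ or $U^\dagger$, where
$$U|0\rangle=\sum_z\sqrt{D(z)}\,|e_z\rangle,\qquad |e_z\rangle=|z\rangle|g_z\rangle,$$
and the $|g_z\rangle$ are arbitrary unit vectors, called garbage. Only queries are counted. We identify a hypothesis with its known loss function $h:\mathcal Z\to[0,1]$ and write $R(h)=\mathbb E_D[h]$. The discussion preceding Definition 1 is motivation, and the proofs do not rely on it.

Suppose we want to decide whether some risk is at most $\theta$. Accept an example $z$ with probability $\frac12-\frac{t}{2n}(h(z)-\theta)$. Because this is affine in the loss, the acceptance rate depends on $D$ only through $R(h)$. The probability of accepting $n$ examples in a row is about
$$2^{-n}e^{-t(R(h)-\theta)}.$$

Consider a reversible walk on triples consisting of $h$, $t$ and a subsample of size $n$. Weight each triple by the probability of drawing and accepting its subsample. Changing $h$ or $t$ needs no query, since $D$ cancels in the ratio of weights. Replacing one stored example needs $O(1)$ queries.

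If $R(h)\ge\theta+\epsilon$, the weight decays with $t$, and $t$ stays below $T=\tilde O(1/\epsilon)$. If $R(h)\le\theta$, then $t$ can diffuse to $T$ in about $T^2$ replacements, or $T$ quantum steps. Searching for the right $h$ multiplies this by $\sqrt M$, which only recovers the known bound.

### 2.1 A Compressing Committee

The gain comes from letting $B$ hypotheses share one subsample. If their terms are added in the acceptance probability, the exponential weight factorizes. All $B$ values of $t$ then diffuse simultaneously, and the search takes $T\sqrt{M/B}$ steps.

The summed loss can be as large as $BT$, which seems to require $n\approx BT$. To reduce it, we measure loss relative to a compressing committee drawn independently from the same distribution. On any fixed example the difference is a sum of $B$ symmetric terms, so it is typically of order $T\sqrt B$. The total cost becomes
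$$T\sqrt B+T\sqrt{M/B},$$
which is minimized at $B=\sqrt M$.

### 2.2 The Sampling Strategy

**Definition 1 (Sampling Strategy).** Fix $\theta\in[0,1]$ and positive integers $B,T,n$. A *committee* $\xi$ is a list of $B$ seats. Each seat is empty or holds a hypothesis $h_b$ with $t_b\in\{1,\dots,T\}$ votes. The loss of $\xi$ is
$$\ell_\xi(z)=\sum_{b\text{ occupied}}t_b\,(h_b(z)-\theta).$$
Given a compressing committee $\tilde\xi$, the sampling probability is
$$a_\xi(z)=\min\Big\{\frac34,\ \max\Big\{\frac14,\ \frac12+\frac{\ell_{\tilde\xi}(z)-\ell_\xi(z)}{2n}\Big\}\Big\}.$$
Put $\bar a_\xi=\mathbb E_D[a_\xi]$. The subsample for $\xi$ consists of $n$ independent draws from $D_\xi=a_\xi D/\bar a_\xi$.

This strategy yields the main result.

**Theorem 1.** *Let $\mathcal H$ be a set of $M$ functions $\mathcal Z\to[0,1]$, and let $\epsilon,\delta\in(0,1/2)$. There is a quantum algorithm that makes*
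$$\tilde O\big(\min\{M^{1/4}/\epsilon,\ 1/\epsilon^2\}\big)$$
*queries and, with probability at least $1-\delta$, returns $\hat h\in\mathcal H$ with $R(\hat h)\le\min_{h\in\mathcal H}R(h)+\epsilon$. The hidden factor is polynomial in $\log(M/(\epsilon\delta))$.*

No other strategy does substantially better.

**Theorem 2.** *Let $M\ge400$ and $0<\epsilon\le1/(64\ln M)$. There is a class of $M$ binary classifiers such that every learner achieving excess 0-1 risk at most $\epsilon$ with probability at least $2/3$ makes*
$$\Omega\big(\min\{M^{1/4}/\epsilon,\ 1/(\epsilon\ln M)^2\}\big)$$
*queries. This holds even if the learner may output any classifier, $U$ has no garbage, and $D$ is uniform on a table that the learner can query directly.*

Both proofs are in Section 5.

As an illustration, take the $M=2^k$ parities on $k$ bits, with $\epsilon=2^{-k/2}$ and arbitrary $D$. Both earlier methods use about $2^k$ queries. Theorem 1 uses $\tilde O(2^{3k/4})$.

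## 3. VC Classes

A small classical sample suffices to compare hypotheses that rarely disagree. Theorem 1 can then compare the cells of a coarse cover.

**Theorem 3.** *Every class of VC dimension $d\ge1$ can be properly agnostically learned to excess 0-1 risk $\epsilon$, with probability at least $1-\delta$, using*
$$\tilde O\big(d\,\epsilon^{-2+4/(d+4)}\big)$$
*queries. The hidden factor is polynomial in $\log(d/(\epsilon\delta))$.*

*For each $d\ge3$ and all sufficiently small $\epsilon$, some class of VC dimension at most $d$ requires*
$$\Omega_d\big(\epsilon^{-2+4/(d+2)}/\log^2(1/\epsilon)\big)$$
*queries for success probability $2/3$, even from improper learners.*

The worst-case exponent is therefore $2-4/d+O(1/d^2)$. We do not determine its exact value for each $d$.

## 4. Conclusion

A subsample drawn with probabilities affine in the loss lets many hypotheses share each query. This reduces the dependence on the number of hypotheses from a square root to a fourth root, which is optimal, and improves the agnostic rate for every VC class.

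These results concern queries, and we claim no improvement in gate complexity.

## 5. Appendix (Proofs)

Throughout, $C$ and $c$ are positive absolute constants whose values may change. We use the Hoeffding, Bernstein and Efron–Stein inequalities, together with the following published results. Uses of a procedure include uses of its inverse.

**Fact 1** (Brassard et al., 2002). If a unitary procedure accepts with probability $p$, then $O(k)$ uses give an estimate within $2\pi\sqrt p/k+\pi^2/k^2$ of $p$, with probability at least $8/\pi^2$.

**Fact 2** (fixed-point amplification; Gilyén, Su, Low and Wiebe, 2019). Suppose the accepting component of a procedure's output is $\sqrt p\,|s\rangle$, with $|s\rangle$ a unit vector and $p\ge1/4$. A circuit depending only on $\eta$, with $O(\log(1/\eta))$ uses of the procedure, prepares a state within $\eta$ of $|s\rangle$ in norm.

**Fact 3** (Gilyén, Arunachalam and Wiebe, 2019). If a procedure controlled on $x$ accepts with probability $p(x)$, then $O(\log(1/\eta))$ uses implement $|x\rangle\mapsto e^{ip(x)}|x\rangle$ with error $\eta$.

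**Fact 4** (Jordan's lemma; see Szegedy, 2004). Let $\Pi,Q$ be orthogonal projectors and $V=(2\Pi-I)(I-2Q)$. An eigenvector of $\Pi Q\Pi$ in the range of $\Pi$, with eigenvalue $\sin^2\alpha$, is a combination of eigenvectors of $V$ with eigenvalues $e^{\pm2i\alpha}$.

**Fact 5** (Bennett et al., 1997). Let $x$ be a table of $N$ rows, and let $x^{(i)}$ differ from it only in row $i$. The final states of a $q$-query algorithm satisfy $\frac1N\sum_i\|\psi(x)-\psi(x^{(i)})\|\le2q/\sqrt N$.

**Fact 6** (Haussler, 1995; Vapnik, 1998). Let $\mathcal H$ have VC dimension $d\ge1$. On $N\ge2$ independent examples, let $\hat R$ be the empirical risk and $\hat\rho(h,g)$ the empirical disagreement rate. For $0<\rho\le1$, the class has a $\rho$-cover in $\hat\rho$ of size at most $e(d+1)(2e/\rho)^d$. With probability at least $1-\delta$, all $h,g\in\mathcal H$ satisfy
$$\big|(R-\hat R)(h)-(R-\hat R)(g)\big|\le C\big(\sqrt{\hat\rho(h,g)\,\alpha}+\alpha\big),\qquad \alpha=\frac{d\ln N+\ln(1/\delta)}N.$$
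The latter is the relative deviation bound applied to differences of error sets.

### 5.1 The Upper Bound

Assume $M\le\epsilon^{-4}$ and fix $\theta\in[0,1]$. Set
$$\Lambda=C_0\ln\frac1\epsilon,\quad T=\Big\lceil\frac\Lambda\epsilon\Big\rceil,\quad B=\big\lceil\sqrt M+8\Lambda\big\rceil,\quad n=\Big\lceil C_1\Lambda^2\Big(\frac{\sqrt B}\epsilon+B\Big)\Big\rceil.$$
We choose the constant $C_1$ large, and then $C_0$ large. Note that $n=\tilde O(M^{1/4}/\epsilon)$. A quantity is *negligible* if it is at most $e^{-c\Lambda}$ times a fixed polynomial in $M$ and $n$. The choice of $C_0$ makes each such quantity below smaller than $10^{-6}$.

Write $\Delta(h)=R(h)-\theta$, and call $h$ *promising* if $\Delta(h)<\epsilon$. Give an empty seat weight $w=1$, and each occupied state $(h,t)$ weight $w=1/(MT)$. Let $w(\xi)$ be the product of these weights over the seats.

Let $\sigma$ be the distribution on committees with no promising member given by
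$$\sigma(\xi)\propto w(\xi)\,e^{-\mathbb E_D[\ell_\xi]}=w(\xi)\prod_b e^{-t_b\Delta(h_b)}.$$
Under $\sigma$ the seats are independent, and the normalizing constant of one seat lies in $[1,2]$.

**Lemma 1.** *If at most $10^{-6}M/B$ hypotheses are promising, then $\tilde O(T\sqrt B)$ queries prepare a state within trace distance $0.01$ of $\sum_\xi\sqrt{\sigma(\xi)}\,|\xi\rangle$.*

*Proof.* We first express $e^{-t\Delta/2}$ as an average of phases. Put $\varsigma=\epsilon/(4\sqrt\Lambda)$. Take the centered Cauchy law of scale $t/2$ in a variable $s$, and multiply it by $e^{-\varsigma^2s^2/2-t^2\varsigma^2/8}$. The Fourier transform of this measure at $\Delta$ is
$$e^{-t^2\varsigma^2/8}\,\mathbb E\,e^{-t|\Delta-\varsigma g|/2},\qquad g\sim N(0,1).$$
Without the absolute value this would equal $e^{-t\Delta/2}$. For $\Delta\ge\epsilon$ and $t\le T$, the difference is at most
$$e^{-t^2\varsigma^2/8}\,\mathbb E\big[e^{t\varsigma g/2}\,1_{\varsigma g>\epsilon}\big]=\Pr\big[g>\epsilon/\varsigma-t\varsigma/2\big]\le e^{-4\Lambda}.$$
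The measure has mass at most $e^{-2\Lambda}$ on $|s|>8T$. Discard that part and discretize the rest finely. We obtain a finitely supported symmetric measure $c_t$ on $[-8T,8T]$, of mass at most one, whose real transform satisfies
$$|\hat c_t|\le1,\qquad|\hat c_t(\Delta)-e^{-t\Delta/2}|\le e^{-\Lambda}\quad\text{for }\epsilon\le\Delta\le1.$$
For the empty seat use the point mass at zero.

To prepare one seat, start from $2^{-1/2}\sum_x\sqrt{w(x)}\,|x\rangle$. Controlled on $x=(h,t)$, prepare an ancilla $|s\rangle$ with squared amplitudes proportional to $c_t$. Apply the phase $e^{is\Delta(h)}$ and undo the ancilla preparation. Keep the seat if the ancilla returns to zero and an extra coin shows heads, where the amplitude of heads is the mass of $c_t$.

The kept vector is $2^{-1/2}v$, where $v(\text{empty})=1$ and $v(h,t)=\hat c_t(\Delta(h))/\sqrt{MT}$. So the seat is kept with probability at least $1/2$. The ideal unnormalized vector $v^*$ satisfies
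$$\|v-v^*\|^2\le e^{-2\Lambda}+10^{-6}/B.$$
Both norms are at least one, so normalization does not increase this distance. For real unit vectors, taking $B$-fold tensor powers multiplies the squared distance by at most $B$. Hence $B$ kept seats are within $0.002$ of the target. Running $B'=O(B)$ attempts in parallel gives $B$ kept seats with probability at least $0.999$.

It remains to apply all the phases together. Their product is $e^{i\mathbb E_D[f]}$, where $f(z)=\sum_bs_b(h_b(z)-\theta)$. Let $\bar f$ be $f$ clipped to $[-m,m]$, with $m=\lceil16T\sqrt{B'\Lambda}\rceil$.

Under the squared amplitudes, the $s_b$ are independent and symmetric given the seats. By Hoeffding's inequality, for each fixed $z$ clipping occurs with probability at most $2e^{-2\Lambda}$. Since $|f|\le8TB'$, replacing $f$ by $\bar f$ changes the state negligibly. One query accepts an example with probability $(m+\bar f(z))/(2m)$. Applying Fact 3 a total of $2m$ times, with $\eta=e^{-\Lambda}$, gives $e^{i\mathbb E_D[\bar f]}$ up to a global phase and negligible error. ∎

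A committee is *saturated* if some seat has $T$ votes. Given $\tilde\xi$, let $G$ be the set of committees $\xi$ in the support of $\sigma$ such that:

1. $\Pr_{z\sim D}\big[|\ell_\xi(z)-\ell_{\tilde\xi}(z)|>n/4\big]\le e^{-\Lambda/2}$;
2. $|\mathbb E_D[\ell_\xi-\ell_{\tilde\xi}]|\le\sqrt n/100$;
3. at least $B/4$ seats are empty;
4. $\xi$ is not saturated.

**Lemma 2.** *With probability at least $0.99$ over $\tilde\xi\sim\sigma$, we have $\sigma(G)\ge1-e^{-\Lambda/3}$. Moreover, for a suitable $Z>0$ independent of $\xi$, the weight $W(\xi)=w(\xi)\bar a_\xi^{\,n}/Z$ satisfies $0.99\,\sigma\le W\le1.01\,\sigma$ on $G$.*

*Proof.* Draw $\xi$ and $\tilde\xi$ independently from $\sigma$, and consider the four conditions in turn.

For fixed $z$, the difference $\ell_\xi(z)-\ell_{\tilde\xi}(z)$ is a sum of $B$ independent symmetric terms bounded by $2T$. Its magnitude exceeds $n/4$ with probability at most $e^{-\Lambda}$. By Markov's inequality, condition 1 fails with probability at most $e^{-\Lambda/2}$.

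For one seat, $t\Delta(h)\ge0$ and $\Pr[t\Delta(h)>x]\le e^{-x}$. Bernstein's inequality therefore gives $|\mathbb E_D[\ell_\xi-\ell_{\tilde\xi}]|\le C\Lambda\sqrt B$, except with probability $e^{-\Lambda}$. This implies condition 2 when $C_1$ is large.

Each seat is empty with probability at least $1/2$, so condition 3 fails with probability at most $e^{-B/8}\le e^{-\Lambda}$. Condition 4 fails with probability at most $Be^{-T\epsilon}\le Be^{-\Lambda}$. Markov's inequality over $\tilde\xi$ proves the first claim.

For $\xi\in G$, condition 1 gives
$$2\bar a_\xi=1+\frac{\mathbb E_D[\ell_{\tilde\xi}-\ell_\xi]+r}{n},\qquad|r|\le2BTe^{-\Lambda/2}.$$
By condition 2, $n\ln(2\bar a_\xi)$ is within $10^{-3}$ of $\mathbb E_D[\ell_{\tilde\xi}-\ell_\xi]$. Comparing with the definition of $\sigma$ proves the second claim. ∎

Two committees are *neighbors*, written $\xi\sim\xi'$, if one arises from the other by adding one vote to a seat. An empty seat may receive its first vote for any hypothesis. Neighbors satisfy $|a_\xi-a_{\xi'}|\le1/(2n)$, so the floor $a_\xi\ge1/4$ gives
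$$\frac{a_{\xi'}(z)}{a_\xi(z)}\le1+\frac2n,\qquad\Big(1+\frac2n\Big)^{-2}\le\frac{D_{\xi'}(z)}{D_\xi(z)}\le\Big(1+\frac2n\Big)^2.\tag{1}$$

The walk has a committee register, $n$ example registers, and an index register $i\in[n]$. Let $|u\rangle$ be the uniform index state, and let $|s_\xi\rangle=\sum_z\sqrt{D_\xi(z)}\,|e_z\rangle$. For a family $F=(F_\xi)$ of functions of the subsample $\mathbf z$, define
$$|F\rangle=\sum_{\xi,\mathbf z}\sqrt{W(\xi)D_\xi^n(\mathbf z)}\;F_\xi(\mathbf z)\;|\xi\rangle|e_{z_1}\rangle\cdots|e_{z_n}\rangle|u\rangle.$$
Write $\mathbb E_\xi$ for expectation over $\mathbf z\sim D_\xi^n$. We use two projectors. Both preserve the subspace in which every example register lies in the span of $\{|e_z\rangle:D(z)>0\}$, and we work in that subspace.

**The projector $Q$.** On saturated committees $Q$ is the identity. Otherwise it applies $I-|s_\xi\rangle\langle s_\xi|$ to example register $i$. Then $\|Q|F\rangle\|^2=\sum_\xi W(\xi)q_F(\xi)$, where
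$$q_F(\xi)=\begin{cases}\mathbb E_\xi|F_\xi|^2&\xi\text{ saturated},\\[2pt]\frac1n\sum_i\mathbb E_\xi\operatorname{Var}_{z_i}F_\xi&\text{otherwise.}\end{cases}$$
In both cases, using Efron–Stein in the second,
$$\operatorname{Var}_\xi F_\xi\le n\,q_F(\xi).\tag{2}$$
Apply Fact 2 to the procedure that draws $z$ and accepts it with probability $a_\xi(z)$. Controlled on $\xi$, this prepares $|s_\xi\rangle$ or reflects about it, with $O(\Lambda)$ queries and negligible error. Hence $I-2Q$ has the same cost.

**The projector $\Pi$.** Define a positive semidefinite operator $\mathcal L$ on the committee and example registers by
$$\langle F|\mathcal L|F\rangle=\sum_\xi W(\xi)\,l_F(\xi),\qquad l_F(\xi)=\sum_{\xi'\sim\xi}\mathbb E_\xi|F_\xi-F_{\xi'}|^2.$$
Let $\omega(\xi,\mathbf z)=w(\xi)\prod_ka_\xi(z_k)$. In terms of the amplitudes $A(\xi,\mathbf z)$ of $|F\rangle$, this quadratic form equals
$$\sum_{\mathbf z}\sum_\xi\sum_{\xi'\sim\xi}\Big|A(\xi,\mathbf z)-\sqrt{\omega(\xi,\mathbf z)/\omega(\xi',\mathbf z)}\;A(\xi',\mathbf z)\Big|^2.$$
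The coefficients do not involve $D$. Thus $\mathcal L$ is a known operator on the committee register, controlled on $\mathbf z$. For a parameter $\kappa$ chosen below, let $\Pi$ be its spectral projector onto $[0,\kappa^2]$, tensored with $|u\rangle\langle u|$. Measuring $\Pi$ or reflecting about its range needs no queries.

**Lemma 3.** *If some $h^*$ has $R(h^*)\le\theta$, then every $F$ satisfies*
$$|\langle1_G|F\rangle|^2\le\mathcal K\,\big(\|Q|F\rangle\|^2+\langle F|\mathcal L|F\rangle\big),\qquad\mathcal K=\frac{CMT^2}B.$$
*Here $1_G$ is the family equal to one for $\xi\in G$ and zero otherwise.*

*Proof.* Put $m(\xi)=\mathbb E_\xi F_\xi$ and $\mathcal E=q_F+l_F$. For neighbors,
$$m(\xi')-m(\xi)=\mathbb E_{\xi'}[F_{\xi'}-F_\xi]+(\mathbb E_{\xi'}-\mathbb E_\xi)F_\xi.$$
By (1), the importance weight $D_{\xi'}^n/D_\xi^n$ is at most $e^4$. Its variance under $D_\xi^n$ is at most $(1+25/n^2)^n-1\le C/n$. By Cauchy–Schwarz, the first term has magnitude at most $e^2\sqrt{l_F(\xi)}$, and the second at most $\sqrt{(C/n)\operatorname{Var}_\xi F_\xi}$. With (2), this gives
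$$|m(\xi')-m(\xi)|\le C\sqrt{\mathcal E(\xi)}.\tag{3}$$

Take $\xi\in G$ and an empty seat $b$. Let $\xi^{b,t}$ be obtained by placing $(h^*,t)$ in that seat. The committee $\xi^{b,T}$ is saturated, so $|m(\xi^{b,T})|^2\le\mathcal E(\xi^{b,T})$. Apply (3) along the path $\xi^{b,T},\dots,\xi^{b,1},\xi$, and then Cauchy–Schwarz:
$$|m(\xi)|^2\le CT\sum_{t=1}^T\mathcal E(\xi^{b,t}).\tag{4}$$

Next we compare weights along this path. Since $T\le n/4$, condition 1 shows that neither $a_\xi$ nor $a_{\xi^{b,t}}$ is clipped outside a set of probability $e^{-\Lambda/2}$. Because $\Delta(h^*)\le0$,
$$\bar a_{\xi^{b,t}}-\bar a_\xi\ge\frac{-t\Delta(h^*)-2te^{-\Lambda/2}}{2n}\ge-\frac1{2n}.$$
It follows that
$$W(\xi^{b,t})\ge\frac{(1-2/n)^n}{MT}\,W(\xi)\ge\frac{W(\xi)}{16MT}.$$

The hypothesis $h^*$ is promising, so no committee in $G$ contains it. The map $(\xi,b,t)\mapsto\xi^{b,t}$ is therefore injective. Multiply (4) by $W(\xi)$ and sum over $\xi\in G$ and its at least $B/4$ empty seats:
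$$\frac B4\sum_{\xi\in G}W(\xi)|m(\xi)|^2\le CMT^2\sum_{\xi}W(\xi)\mathcal E(\xi).$$
Finally, $\langle1_G|F\rangle=\sum_{\xi\in G}W(\xi)m(\xi)$ and $W(G)\le1.01$. Cauchy–Schwarz completes the proof. ∎

**Lemma 4.** *With $\tilde O(M^{1/4}/\epsilon)$ queries and error probability at most $1/3$, one can distinguish*
$$\text{Yes: }\min_hR(h)\le\theta\qquad\text{from}\qquad\text{No: }\min_hR(h)\ge\theta+2\epsilon.$$

*Proof.* We first dispose of the case of many promising hypotheses. Consider the procedure that picks a random $h$, estimates $R(h)$ within $\epsilon/3$ except with probability $e^{-\Lambda}$, and accepts if the estimate is at most $\theta+3\epsilon/2$. By Fact 1 and a median, it costs $O(\Lambda/\epsilon)$ queries.

In the No case it accepts with probability at most $e^{-\Lambda}$. If more than $10^{-6}M/B$ hypotheses are promising, it accepts with probability at least $c/B$. Fact 1 separates these situations with $O(\sqrt B)$ uses and error $0.01$. Answer Yes if it reports the latter. For the rest of the analysis we may assume the hypothesis of Lemma 1.

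Run Lemma 1 and measure to obtain $\tilde\xi$. With probability at least $0.98$, the conclusions of Lemma 2 hold. Run Lemma 1 again, and append $|s_\xi\rangle^{\otimes n}|u\rangle$ using $O(n\Lambda)$ queries. Up to trace distance $0.02$, the result is a unit vector within $0.02$ of $\psi=|1_G\rangle$.

Set
$$\kappa=(200\mathcal K)^{-1/2},\quad K=\lceil10/\kappa\rceil,\quad V=(2\Pi-I)(I-2Q),\quad\bar V=\frac1K\sum_{k=0}^{K-1}V^k.$$
Measure $\Pi$. Then apply $V^k$ controlled on a uniform superposition over $k$, and test whether the control is still uniform. Answer No if both tests pass, and Yes otherwise. On input $\phi$, the probability of No is $\|\bar V\Pi\phi\|^2$, up to negligible error. The cost is
$$O(K\Lambda)=\tilde O\big(T\sqrt{M/B}\big)=\tilde O(M^{1/4}/\epsilon).$$

*No case.* Condition 4 gives $Q\psi=0$. No hypothesis is promising, so $\sigma$ has full support. Both $W$ and $\sigma$ change by a factor at most $e^2MT$ between neighbors, and a committee has at most $B(M+1)$ neighbors. Only pairs crossing the boundary of $G$ contribute to $\langle\psi|\mathcal L|\psi\rangle$. Charging each pair to its endpoint outside $G$ gives
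$$\langle\psi|\mathcal L|\psi\rangle\le CBM^3T^2\,(1-\sigma(G)),$$
which is negligible. So is $\eta=\|(I-\Pi)\psi\|\le\langle\psi|\mathcal L|\psi\rangle^{1/2}/\kappa$. Since $\|V\psi-\psi\|\le2\eta$, we have $\|\bar V\Pi\psi-\psi\|\le(2K+1)\eta$. Hence $\|\bar V\Pi\psi\|\ge0.98$.

*Yes case.* Let $|F\rangle$ be the projection of $\psi$ onto the eigenvectors of $\Pi Q\Pi$ that lie in the range of $\Pi$ and have eigenvalue at most $\kappa^2$. Lemma 3 gives
$$\big\||F\rangle\big\|^4=|\langle\psi|F\rangle|^2\le2\mathcal K\kappa^2\,\big\||F\rangle\big\|^2,$$
so $\||F\rangle\|\le0.1$. By Fact 4, $\Pi\psi-|F\rangle$ is a combination of eigenvectors of $V$ with eigenvalues $e^{\pm2i\alpha}$, where $\sin\alpha>\kappa$. On their span, $\bar V$ has norm at most $1/(K\kappa)\le0.1$. Hence $\|\bar V\Pi\psi\|\le0.21$.

Adding the errors from the preliminary test, the draw of $\tilde\xi$ and the state preparation leaves total error below $1/3$ in both cases. ∎

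**Proof of Theorem 1.** If $M>\epsilon^{-4}$, use classical ERM. Otherwise, amplify Lemma 4 by majority vote. Binary search on $\theta$ then estimates the minimum risk of any subset of $\mathcal H$ within $2\epsilon$.

Split $\mathcal H$ in half, keep the half with the smaller estimate, and repeat. After $\lceil\log_2M\rceil$ rounds one hypothesis remains, with excess risk at most $4\epsilon\lceil\log_2M\rceil$. Running this with accuracy $\epsilon/(4\lceil\log_2M\rceil)$ and taking a union bound over the tests proves the theorem. ∎

### 5.2 The Lower Bound

**Lemma 5.** *Let $\nu$ be a distribution on a finite set $\Sigma$, let $M\ge400$, and let $\chi_1,\dots,\chi_M:\Sigma\to[-1,1]$ have mean zero. Suppose that $v\in(0,1]$ satisfies*

*(a) $\mathbb E_\nu(\sum_jb_j\chi_j)^2\le v\sum_jb_j^2$ for all real $b$;*

*(b) $\mathbb E_\nu[\chi_j^2\chi_k^2]\le v^2$ for $j\ne k$.*

*Let $\beta>0$ satisfy $\tau:=1/(8\beta\ln M)\ge1$. Draw $j$ uniformly, and fill a table of any length $N$ with independent rows from $\nu_j=(1+\beta\chi_j)\nu$. Suppose an algorithm makes $q$ quantum queries to the table and outputs a list of at most $M/100$ indices, which contains $j$ with probability at least $1/2$. Then*
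$$q\ge c\,\min\Big\{\frac{M^{1/4}}{\beta\sqrt v},\ \frac{\tau^2}v\Big\}.$$

*Proof.* Assume $qv\le\tau^2$ and put $\gamma=q\beta\sqrt v$. Note that $\beta<1/2$. We must show $\gamma\ge cM^{1/4}$.

*Recording the table.* Give each row a register with basis $\Sigma\cup\{\bot\}$. Define
$$\phi=\sum_x\sqrt{\nu(x)}\,|x\rangle,\qquad\zeta=|\bot\rangle-\phi,\qquad J=I-|\zeta\rangle\langle\zeta|.$$
The reflection $J$ exchanges $|\bot\rangle$ and $\phi$. A table drawn from $\nu$ is simulated by starting the rows in $\phi^{\otimes N}$ and controlling each lookup on the addressed row.

Now change basis by $J^{\otimes N}$. The rows start in $|\bot\rangle^{\otimes N}$, and a query applies $J$ to the addressed row before and after the lookup. With measurements deferred, the computation consists of $2q$ such reflections, interleaved with unitaries that commute with every diagonal operator on the table. Call this the *reference run*. The run for $\nu_j$ differs only in using the corresponding $\phi_j,\zeta_j,J_j$.

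For a real diagonal operator $E$ on one row with $E(\bot)=0$, we have
$$\|JE-EJ\|\le2\sqrt2\,\|E\phi\|.\tag{5}$$

*Few scores become high.* Put $\chi_j(\bot)=0$ and $S_j=\sum_i\chi_j(x_i)$. Call $j$ *high* if $S_j\ge1/(4\beta)=2\tau\ln M$. We claim that at every stage of the reference run,
$$\mathbb E[\text{number of high indices}]\le C(1+\gamma^2).\tag{6}$$

Let $g(r)=\ln(1+e^r)$, and define
$$\varphi(s)=\tau^2g(s/\tau-\ln M)^2,\qquad\Psi=\sum_j\varphi(S_j).$$
From $0\le g''\le g'\le\min\{1,g\}$ and $\tau\ge1$, we obtain
$$0\le\varphi'\le2\min\{\sqrt\varphi,\ \varphi\},\qquad0\le\varphi''\le4\min\{\sqrt\varphi,\ \varphi/\tau^2\}.$$
In particular, a shift of at most one changes $\varphi$ by a factor at most $e^2$. Initially $\Psi\le\tau^2/M$. The number of high indices is always at most $64\beta^2\Psi$.

A reflection preserves the address and all other rows, so we may analyze it on each orthogonal block where these are fixed. In such a block, let $s_j$ be the score of the other rows and $\Psi_0=\sum_j\varphi(s_j)$. Then $\Psi_0\le e^2\Psi$, and $\Psi=\Psi_0+E$ with $E(\bot)=0$. Taylor's theorem gives
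$$\Big|E-\sum_j\varphi'(s_j)\chi_j\Big|\le\sum_jk_j\chi_j^2,\qquad k_j=C\min\big\{\sqrt{\varphi(s_j)},\ \varphi(s_j)/\tau^2\big\}.$$
By (a), the linear term has $L^2(\nu)$ norm at most $2\sqrt{v\Psi_0}$. By (b) and $\mathbb E\chi_j^4\le v$, the remainder has squared norm at most $v^2(\sum_jk_j)^2+v\sum_jk_j^2$. Therefore
$$\|E\phi\|\le C\big(\sqrt{v\Psi_0}+v\Psi_0/\tau^2\big).$$

Let $y_t$ be the expectation of $\Psi$ after $t$ reflections. Applying (5) in each block and then Jensen's inequality gives
$$y_{t+1}\le y_t+C\big(\sqrt{vy_t}+vy_t/\tau^2\big),$$
and hence $\sqrt{y_{t+1}}\le(1+Cv/\tau^2)\sqrt{y_t}+C\sqrt v$. Since $qv\le\tau^2$, iteration yields $\sqrt{y_t}\le C(\tau+q\sqrt v)$ for $t\le2q$. As $\beta\tau\le1$, this proves (6).

*Comparing the runs.* Define the capped importance weight
$$\Gamma_j=\min\Big\{2,\ \prod_i\sqrt{1+\beta\chi_j(x_i)}\Big\},$$
a diagonal operator on the table. Fix a block as before, let $r$ be the product over the other rows, and let $Y=\sqrt{1+\beta\chi_j}$ act on the addressed row.

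If $r\le3/2$, then $\Gamma_j=rY$ in this block. Since $\zeta_j=Y\zeta$,
$$J_j\Gamma_j-\Gamma_jJ=r\,|\zeta_j\rangle\langle\zeta|(I-Y^2)=r\beta\,|\zeta_j\rangle\langle\chi_j\phi|.$$
Also $\sum_j|\chi_j\phi\rangle\langle\chi_j\phi|\preceq vI$, by (a).

If $r>3/2$, then $\beta s_j\ge\ln r^2>0.8$, so $j$ is high throughout the block. Write $\Gamma_j=\min\{2,r\}+E'$. The map $s\mapsto\min\{2,e^s\}$ is 2-Lipschitz, so $|E'|\le2|\ln Y|\le2\beta|\chi_j|$. Using $\|\phi_j-\phi\|\le\beta\sqrt v$ and (5),
$$\|J_j\Gamma_j-\Gamma_jJ\|\le2\|J_j-J\|+\|JE'-E'J\|\le C\beta\sqrt v.$$

Sum over blocks and indices, and use (6). For the reference state $\psi_t$ just before any reflection,
$$\sum_j\|(J_j\Gamma_j-\Gamma_jJ)\psi_t\|^2\le C\beta^2v\,(1+\gamma^2).$$
The operator $\Gamma_j$ fixes the initial state and commutes with all the other steps. Let $\psi$ and $\psi^j$ be the final states for $\nu$ and $\nu_j$. Telescoping over the $2q$ reflections gives
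$$\Big(\sum_j\|\psi^j-\Gamma_j\psi\|^2\Big)^{1/2}\le C\gamma(1+\gamma).$$

Let $P_j$ project onto outputs that list $j$. It commutes with $\Gamma_j$, so $\sum_j\|P_j\Gamma_j\psi\|^2\le4M/100$. The success assumption now implies
$$\sqrt{M/2}\le\Big(\sum_j\|P_j\psi^j\|^2\Big)^{1/2}\le\frac{\sqrt M}5+C\gamma(1+\gamma).$$
Hence $\gamma\ge cM^{1/4}$. ∎

**Lemma 6.** *Let $u_1,\dots,u_M$ be functions from a finite set $\mathcal X$ to $[-1,1]\setminus\{0\}$. Suppose that under the uniform distribution they satisfy (a), (b) and $\mathbb E|u_j|\ge v$. Suppose also that $Mv\ge400$ and $64\epsilon\ln M\le v$. For sufficiently large $N$, learning the classifiers $h_j(i,x)=\operatorname{sign}u_j(x)$ on $[N]\times\mathcal X$, in the sense of Theorem 2, requires at least*
$$c\,\min\Big\{\frac{M^{1/4}\sqrt v}\epsilon,\ \frac v{(\epsilon\ln M)^2}\Big\}$$
*queries.*

*Proof.* Let $\nu$ be uniform on pairs $(x,y)\in\mathcal X\times\{\pm1\}$. Put $\chi_j(x,y)=yu_j(x)$ and $\beta=8\epsilon/v$, and draw the table as in Lemma 5. Let $D$ be uniform on the examples $((i,x_i),y_i)$. A uniform superposition over $i$ followed by a lookup implements $U$ without garbage.

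Suppose a learner uses fewer queries than stated, amounting to $q$ table queries, and outputs $f:[N]\times\mathcal X\to\{\pm1\}$. We first rule out memorization of the labels. Define
$$Z_i=y_if(i,x_i)-\beta\,\mathbb E_x[f(i,x)u_j(x)],$$
so that $|Z_i|\le2$. Imagine running the learner with row $i$ replaced by an independent copy, while evaluating $Z_i$ on the original row. Then $\mathbb E[Z_iZ_k]=0$ for $k\ne i$. Fact 5 bounds the average effect of this replacement, giving
$$\mathbb E\Big(\frac1N\sum_iZ_i\Big)^2\le\frac4N+\frac{Cq}{\sqrt N}.$$

Let $\bar f(x)=\frac1N\sum_if(i,x)$. For large $N$, with probability at least $0.9$, the correlations of $f$ and $h_j$ with the table's labels are within $\epsilon$ of $\beta\,\mathbb E[\bar fu_j]$ and $\beta\,\mathbb E|u_j|$, respectively. If the learner also succeeds, the first correlation is at least the second minus $2\epsilon$. Thus, with probability greater than $1/2$,
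$$\mathbb E[\bar fu_j]\ge v-4\epsilon/\beta=v/2.$$
By (a), $\sum_k(\mathbb E[\bar fu_k])^2\le v$. At most $4/v\le M/100$ indices can therefore satisfy the displayed inequality. Listing them and applying Lemma 5 gives a contradiction when $c$ is small enough. ∎

**Proof of Theorem 2.** Apply Lemma 6 with $\mathcal X=\{\pm1\}^M$, $u_j(x)=x_j$ and $v=1$. ∎

### 5.3 VC Classes

**Proof of Theorem 3.** For the upper bound, put $\rho=2e\,\epsilon^{4/(d+4)}$. Draw $\tilde O(d\rho/\epsilon^2)$ classical examples, so that the deviation in Fact 6 is at most $\epsilon$ whenever $\hat\rho(h,g)\le\rho$. Take a $\rho$-cover of size
$$M\le e(d+1)\,\epsilon^{-4d/(d+4)}.$$
If $\rho>1$, a single center suffices. For each center $g$, let $h_g$ minimize $\hat R$ among the hypotheses within $\rho$ of $g$, and set $o_g=\hat R(h_g)-\hat R(g)\in[-1,0]$. Then
$$R(h_g)\le R(g)+o_g+\epsilon,\qquad\min_g\big(R(g)+o_g\big)\le\min_hR(h)+\epsilon.$$
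Apply Theorem 1 to the losses $(g+o_g+1)/2$, and return $h_g$ for the selected center. The excess risk is at most $4\epsilon$. Both stages cost $\tilde O(d\,\epsilon^{-2+4/(d+4)})$ queries. Rescale $\epsilon$ and $\delta$.

For the lower bound, choose a prime $p$ within a factor two of $\epsilon^{-4/(d+2)}$. Let $\mathcal X=\mathbb F_p^d$, and let $A_1,\dots,A_M$ be the graphs of the $M=p^d$ affine maps $\mathbb F_p^{d-1}\to\mathbb F_p$. Put $u_j=1_{A_j}-1/p$ and $v=1/p$.

Indicators of graphs with different slopes are independent. The $p$ graphs with a common slope partition $\mathcal X$, and their Gram block is $p^{-1}I-p^{-2}\mathbf 1\mathbf 1^\top\preceq vI$. This proves (a). Condition (b) follows from independence for different slopes, and from $|u_ju_k|\le1/p$ for equal slopes. Also $\mathbb E|u_j|=2v(1-v)\ge v$.

The class has VC dimension at most $d$. Indeed, suppose $d+1$ points were shattered. The sets of maps whose graphs contain the first $k$ points, for $k=0,\dots,d+1$, would form a strictly decreasing chain of $d+2$ nonempty affine subspaces of $\mathbb F_p^d$. No such chain exists.

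For $d\ge3$ and small $\epsilon$, we have $Mv\ge400$ and $64\epsilon\ln M\le v$. Lemma 6 gives the lower bound
$$c\,\min\Big\{\frac{p^{(d-2)/4}}\epsilon,\ \frac1{p\,(\epsilon d\ln p)^2}\Big\}=\Omega_d\Big(\frac{\epsilon^{-2+4/(d+2)}}{\log^2(1/\epsilon)}\Big).\qquad∎$$
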